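# ε-solutions of quasiequilibrium problems directly from Sperner's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem of Hai and Khanh for ε-solutions of multivalued vector quasiequilibrium problems on a compact convex set $A$. It uses one finite open cover and one Sperner labelling. It needs no fixed point, selection or intersection theorem, no passage to a limit, and no compactness of the values of the objective map. The test points are taken in $A$. This is automatic when the constraint sets lie in $A$, it is what the original argument establishes, and without it the statement is false. With test points in $A$ in both hypotheses and conclusions, the eleven companion theorems follow as well, six of them by connectedness.

*Keywords:* Quasiequilibrium problems, ε-solutions, Sperner's lemma, open fibres, connectedness.

## 1. Introduction and preliminaries

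Quasiequilibrium problems combine the equilibrium problem of Blum and Oettli [2] with state-dependent constraints, which go back to work on impulse control [1]. Hai and Khanh [9] studied four multivalued vector versions, each with three notions of approximate solution, and stated twelve existence theorems. The principal one is [9, Theorem 2.1].

The earlier proofs of such results known to us reduce them to another topological existence theorem. In [9], two multifunctions are glued along a closed set, and the Fan–Browder fixed point theorem [4,8,14] is applied to the result. Gluing is familiar from the theory of generalized games [3,7,15], and it is combined with Michael's selection theorem in the finite-dimensional papers [5,6]. The shortest route we know writes the solution set as an intersection and applies Fan's lemma [8], as in Luc's treatment of variational relations [12]. Fan's lemma rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [10], which comes from Sperner's lemma [13] by a limiting argument.

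The aim of this note is to remove these intermediate theorems. A direct deduction from Sperner's lemma turns out to be about as long as the deduction from Fan's lemma alone. The saving therefore concerns the whole proof, which we can give down to the parity count. The tube lemma replaces the net arguments of [9] and makes one hypothesis unnecessary. For the last six theorems of [9], a connectedness observation replaces the separate fixed point construction on a product space.

The ingredients are classical. Our labelling is that of [10], adapted to the constraint, and our open cover plays the role of the fibres of the glued map in [9]. Sperner's lemma has been used to bypass fixed point theorems for other equilibrium results, see [11]. Connectedness is applied to the fixed point set of a constraint map, for a different purpose, in [5].

After fixing the setting, we give the proofs in Section 2 and two consequences in Section 3.

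Let $X,Z$ be Hausdorff topological vector spaces, and let $A\subseteq X$ and $B\subseteq Z$ be nonempty, compact and convex. Let $Y$ be a linear metric space with invariant metric $d$, and let $C\ne Y$ be a closed subset with nonempty interior. The data are multifunctions with nonempty values
$$K:A\to2^X,\qquad T:A\to2^B,\qquad F:T(A)\times X\times A\to2^Y.$$
For $\varepsilon\ge0$ and $W_0=Y\setminus(-\mathrm{int}\,C)$, put
$$W_1=\{w\mid d(w,W_0)\le\varepsilon\},\quad W_2=W_0+\{w\mid d(w,0)\le\varepsilon\},\quad W_3=\{w\mid d(w,W_0)<\varepsilon\}.$$
These are the sets $\mathrm{comp}(-\mathrm{int}C)^\varepsilon_k$ of [9]. Section 2 uses only that $W_1$ is closed and $W_3$ is open.

**Definition 1.1.** Fix $k\in\{1,2,3\}$. For problems (QEP1) and (QEP2), a triple $(t,y,x)$ is *admissible* if $F(t,y,x)\cap W_k\ne\emptyset$. For (QEP3) and (QEP4), it is admissible if $F(t,y,x)\subseteq W_k$. A point $\bar x\in A\cap\mathrm{cl}K(\bar x)$ is an *ε-solution of type $k$*

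- of (QEP1) or (QEP3) if, for each $y\in A\cap K(\bar x)$, some $t\in T(\bar x)$ makes $(t,y,\bar x)$ admissible;
- of (QEP2) or (QEP4) if a single $t\in T(\bar x)$ does so for all $y\in A\cap K(\bar x)$.

**Remark 1.1.** In [9] the problems are written with $y\in K(\bar x)$, but the proofs there treat only $y\in A\cap K(\bar x)$. The two readings agree when $K(A)\subseteq A$. Otherwise the restriction to $A$ is needed, as the following example shows.

**Example 1.1.** Take $X=Y=Z=\mathbb R$, $A=[0,1]$, $C=\mathbb R_+$, $T(x)\equiv B=\{0\}$, $K(x)\equiv[-1-\varepsilon,1]$ and $F(t,y,x)=\{y\}$. Then $W_1=[-\varepsilon,\infty)$, and the inadmissible $y$ form the convex set $(-\infty,-\varepsilon)$, which misses $A$. Since $K,T$ are constant and $F$ is single-valued and continuous, all hypotheses of [9, Theorem 2.1] hold. Yet $y=-1-\varepsilon\in K(x)$ is inadmissible at every $x$.

A multifunction $H$ is *upper semicontinuous* (usc) if $\{x\mid H(x)\subseteq V\}$ is open for every open $V$. It is *lower semicontinuous* (lsc) if $\{x\mid H(x)\cap V\ne\emptyset\}$ is open for every open $V$. Its *fibres* are the sets $H^{-1}(y)=\{x\mid y\in H(x)\}$. Subsets carry the relative topology, and $\mathrm{Fix}K=\{x\in A\mid x\in K(x)\}$. All twelve theorems of [9] assume:

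(K) for each $x\in A$, $K(x)$ is convex and meets $A$; for each $y\in A$, $K^{-1}(y)$ is open in $A$.

In the terminology of [9], $F(\cdot,\cdot,x)$ is *$W_k$-quasiconvex relative to $T(x)$* when the points $y$ for which no $t\in T(x)$ makes $(t,y,x)$ admissible form a convex set. This is called type 2 for the first kind of admissibility and type 1 for the second. Quasiconvexity of $F(t,\cdot,x)$ means the same with $t$ fixed. We need these sets to be convex only after intersection with $A$, and we state the hypotheses in that form.

Our one tool concerns the simplex $\Delta=\{\lambda\in\mathbb R^n_+\mid\sum_i\lambda_i=1\}$, which has triangulations of arbitrarily small mesh by repeated barycentric subdivision. We include the classical proof.

**Theorem 1.1** (Sperner [13]). *Suppose that each vertex $\lambda$ of a triangulation of $\Delta$ is labelled by an index $i$ with $\lambda_i>0$. Then some simplex of the triangulation carries all $n$ labels.*

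**Proof.** We show by induction that the number of such simplices is odd. The case $n=1$ is trivial. Call an $(n-2)$-simplex with labels $1,\dots,n-1$ a door. An $(n-1)$-simplex has one door if it carries all labels, and zero or two otherwise. A door belongs to one $(n-1)$-simplex if it lies in the boundary of $\Delta$, and to two otherwise. So our number has the parity of the number of boundary doors. By the labelling rule, these are exactly the fully labelled simplices of the facet $\{\lambda_n=0\}$, whose number is odd by induction. □

## 2. Main results

The following lemma is a form of the known equilibrium theorem for one-person generalized games (compare [3,7,15]). Its direct proof is the only existence argument we need.

**Lemma 2.1.** *Assume* (K). *Let $P:A\to2^A$ have convex, possibly empty, values and open fibres, with $x\notin P(x)$ for all $x\in A$. Then $K(\bar x)\cap P(\bar x)=\emptyset$ for some $\bar x\in\mathrm{cl}(\mathrm{Fix}K)$.*

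**Proof.** Suppose not. Then for each $a\in A$ there are an open neighbourhood $U$ of $a$ and a point $y\in A$ such that
$$y\in K(x)\ \text{ for all }x\in U,\qquad y\in P(x)\ \text{ for all }x\in U\cap\mathrm{Fix}K.\tag{1}$$
Indeed, if $a\in\mathrm{cl}(\mathrm{Fix}K)$, take $y\in K(a)\cap P(a)$ and $U=K^{-1}(y)\cap P^{-1}(y)$. Otherwise take $y\in A\cap K(a)$ and $U=K^{-1}(y)\setminus\mathrm{cl}(\mathrm{Fix}K)$.

Choose such pairs $(U_1,y_1),\dots,(U_n,y_n)$ with $A=\bigcup_iU_i$. The map $p:\Delta\to A$, $p(\lambda)=\sum_i\lambda_iy_i$, is continuous. Triangulate $\Delta$ with mesh less than a Lebesgue number of the open cover $\{p^{-1}(U_i)\}$, so that $p$ maps each simplex into some $U_i$.

Label each vertex $\lambda$ by an index $i$ with
$$\lambda_i>0\quad\text{and}\quad p(\lambda)\notin U_i.$$
Such an index exists. Otherwise $x=p(\lambda)$ would lie in $U_i$ whenever $\lambda_i>0$. By convexity, the first half of (1) would give $x\in K(x)$, and the second half would then give $x\in P(x)$.

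By Theorem 1.1, some simplex carries all labels. Its image lies in no $U_i$, a contradiction. □

**Theorem 2.1.** *Consider* (QEP1) *with $k=1$, and put*
$$P(x)=\{y\in A\mid (t,y,x)\text{ is admissible for no }t\in T(x)\}.\tag{2}$$
*Suppose that*

(i) *for each $x\in A$, $P(x)$ is convex and $(t,x,x)$ is admissible for some $t\in T(x)$;*

(ii) *$T$ is usc with compact values, and $F(\cdot,y,\cdot)$ is usc for each $y\in A$;*

(iii) (K) *holds and $\mathrm{cl}K(\cdot)$ is usc.*

*Then* (QEP1) *has an ε-solution of type 1 in the sense of Definition 1.1.*

**Proof.** We first check that $P$ has open fibres. Let $y\in P(a)$. Since $W_1$ is closed and $F(\cdot,y,\cdot)$ is usc, the set
$$O_y=\{(t,x)\in T(A)\times A\mid(t,y,x)\text{ is not admissible}\}$$
is open. It contains $T(a)\times\{a\}$, and $T(a)$ is compact. By the tube lemma, $O_y\supseteq V\times N$ for some open sets $V\supseteq T(a)$ and $N\ni a$. Every $x$ near $a$ satisfies $x\in N$ and $T(x)\subseteq V$, and hence $y\in P(x)$.

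By (i) and Lemma 2.1, there is $\bar x\in\mathrm{cl}(\mathrm{Fix}K)$ with $K(\bar x)\cap P(\bar x)=\emptyset$. It remains to see that $\bar x\in\mathrm{cl}K(\bar x)$. If not, then since topological vector spaces are regular, there are disjoint open sets $G\ni\bar x$ and $H\supseteq\mathrm{cl}K(\bar x)$. Every $x\in A$ near $\bar x$ satisfies $x\in G$ and $K(x)\subseteq H$, so $x\notin\mathrm{Fix}K$. This contradicts $\bar x\in\mathrm{cl}(\mathrm{Fix}K)$. □

**Remark 2.1.** The hypotheses of [9, Theorem 2.1] imply (i)–(iii). They also require $F(\cdot,y,\cdot)$ to map compact sets to compact sets, which we have not used. As in [9], the space $X$ need not be locally convex or metrizable, and $\varepsilon=0$ is allowed.

The same proof covers the other results on (QEP1) and (QEP3). Case (a) below contains [9, Theorems 2.2, 2.3, 2.5 and 2.6], and case (b) contains [9, Theorem 2.4].

**Theorem 2.2.** *Consider* (QEP1) *or* (QEP3) *with $k\in\{1,2,3\}$, and define $P$ by* (2) *with the corresponding notion of admissibility. Suppose that* (i) *and* (iii) *hold, together with one of the following:*

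(a) *for each $y\in A$, the set $\{x\in A\mid(t,y,x)\text{ is admissible for some }t\in T(x)\}$ is closed;*

(b) *the problem is* (QEP3), *$k=1$, $T$ is usc with compact values, and $F(\cdot,y,\cdot)$ is lsc for each $y\in A$.*

*Then the problem has an ε-solution of type $k$ in the sense of Definition 1.1.*

**Proof.** In Theorem 2.1, hypothesis (ii) served only to make the fibres of $P$ open. In case (a) this is assumed. In case (b), $O_y$ is the set on which $F(\cdot,y,\cdot)$ meets the open set $Y\setminus W_1$. So $O_y$ is open, and the tube lemma applies as before. □

We turn to (QEP2) and (QEP4). Here $F$ is taken to be defined on $B\times X\times A$, as the hypotheses in [9] require. For $y\in A$ put
$$S_y=\{(t,x)\in B\times A\mid(t,y,x)\text{ is admissible}\}.$$
Theorems 2.7–2.12 of [9] all have the following condition among their hypotheses or as an immediate consequence:

(S) for each $y\in A$, $S_y$ is closed and contains $B\times\{y\}$.

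Closedness is assumed outright in five of them. In [9, Theorem 2.8] it holds because $F(\cdot,y,\cdot)$ is lsc and $W_1$ is closed. We use two further facts. The convex set $B\times A$ is connected, and (K) implies $\mathrm{Fix}K\neq\emptyset$, by Lemma 2.1 with $P\equiv\emptyset$.

**Theorem 2.3.** *Let $k=3$ and assume* (K) *and* (S). *For each $y\in A$, let $F(\cdot,y,\cdot)$ be usc in the case of* (QEP4), *or lsc in the case of* (QEP2). *Then every triple in $B\times A\times A$ is admissible. Hence every point of the nonempty set $\mathrm{Fix}K$ is an ε-solution of type 3 in the sense of Definition 1.1.*

**Proof.** Since $W_3$ is open, the semicontinuity assumption makes $S_y$ open. By (S), it is also closed and nonempty. Thus $S_y=B\times A$. □

**Theorem 2.4.** *Consider* (QEP2) *or* (QEP4) *with $k\in\{1,2,3\}$, and assume* (K) *and* (S). *Suppose that $P_t(x)=\{y\in A\mid(t,x)\notin S_y\}$ is convex for all $(t,x)\in B\times A$, and that*
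$$E=\{(t,x)\in B\times A\mid(t,y,x)\text{ is not admissible for some }y\in A\cap K(x)\}$$
*is closed. Then $E=\emptyset$. Hence every point $\bar x$ of the nonempty set $\mathrm{Fix}K$ is an ε-solution of type $k$ in the sense of Definition 1.1, with any $t\in T(\bar x)$.*

**Proof.** The closed set $E$ is also open, because
$$E=\bigcup_{y\in A}\big[(B\times K^{-1}(y))\setminus S_y\big].$$
Fix $t\in B$. By (S), $P_t$ has open fibres and no fixed point, so Lemma 2.1 gives an $x$ with $(t,x)\notin E$. By connectedness, $E=\emptyset$. □

**Remark 2.2.** Theorem 2.3 contains [9, Theorems 2.7 and 2.12]. Theorem 2.4 contains [9, Theorems 2.8–2.11], provided that $y$ is restricted to $A$ in their hypothesis on $E$ as well as in their conclusion. This again changes nothing when $K(A)\subseteq A$. The assumptions in [9] that $T$ has convex values and open fibres are not needed. The proofs also show that the hypotheses of these six theorems are restrictive, since they force every fixed point of $K$ to be a solution.

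## 3. Applications

In both applications we take $T(x)\equiv B=\{0\}$.

### 3.1. Approximate quasioptimization

Corollary 3.2 of [9] treats quasioptimization with the open set $W_3$, and so falls under Theorem 2.3. With $W_1$ instead, continuity suffices and no separate closedness assumption is needed.

**Corollary 3.1.** *Let $C$ be a cone, let $K$ satisfy* (iii), *and let $g:A\to Y$ be continuous. Suppose that $\{y\in A\mid g(y)-g(x)\notin W_1\}$ is convex for each $x\in A$. Then some $\bar x\in A\cap\mathrm{cl}K(\bar x)$ satisfies $g(y)-g(\bar x)\in W_1$ for all $y\in A\cap K(\bar x)$.*

**Proof.** Since $C\ne Y$ is a cone, $0\notin\mathrm{int}\,C$, so $0\in W_1$. Apply Theorem 2.1 with $F(t,y,x)=\{g(y)-g(x)\}$ for $y\in A$. The values of $F$ for $y\notin A$ play no role. □

### 3.2. Brouwer's theorem

The following standard choice of data shows that Theorem 2.1, for any fixed $\varepsilon\geq 0$, implies Brouwer's theorem. The data also satisfy the original hypotheses of [9, Theorem 2.1]. Every proof of that theorem must therefore contain a step of this strength. In ours, that step is the parity count of Theorem 1.1.

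**Corollary 3.2.** *Every continuous self-map $f$ of a nonempty compact convex set $A\subseteq\mathbb R^m$ has a fixed point.*

**Proof.** Take $Y=\mathbb R$, $C=\mathbb R_+$, $K(x)\equiv A$ and
$$F(t,y,x)=\{\|y-f(x)\|-\|x-f(x)\|-\varepsilon\}.$$
Then $P(x)=\{y\in A\mid\|y-f(x)\|<\|x-f(x)\|\}$ is convex and omits $x$. Theorem 2.1 gives $\bar x$ with $P(\bar x)=\emptyset$. In particular $f(\bar x)\notin P(\bar x)$, which means $f(\bar x)=\bar x$. □
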